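\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Sup}{\mathbb{S}}
\newcommand{\tg}{\widetilde{g}}
\newcommand{\tmdel}{\widehat{\theta}_{\mathrm{mdel}}}
\newcommand{\tfree}{\widehat{\theta}_{\mathrm{free}}}

\title{Multiple Robustness of Empirical Likelihood in Randomized Controlled Trials with Arbitrary Working Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask what a multiply robust empirical likelihood (EL) estimator of the average treatment effect requires of its superfluous working models. The answer depends on the calibration target. When each arm is calibrated to the pooled mean, as in \citet{LY}, a second correct model can make the constraints infeasible, and the sharp moment condition for a fixed additional model to be harmless has exponent $4/3$. When the arms are only required to agree with each other, and units that cannot be balanced receive weight zero, no condition is needed. We prove that the resulting weights are within order $r$ of uniform, in a chi-squared type distance, for every sample size and every family of $r$ cross-fitted models with a fixed number of folds. Consequently, one consistent model per arm gives semiparametric efficiency and Wilks' theorem. The other models may be collinear, unstable or without any finite moment, and the convex hull condition may fail.
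\end{abstract}

\section{Introduction}

In a randomized controlled trial (RCT), baseline covariates are not needed to identify the average treatment effect (ATE), but they can make its estimate more precise. The best attainable precision is reached by adjusting for the conditional mean outcomes of the two arms \citep{Tsiatis}. With many covariates, these functions can be learned by machine learning methods on split samples \citep{Wager}.

Empirical likelihood (EL) \citep{Owen} carries out the adjustment by reweighting the units so that fitted values are balanced \citep{Huang,WuYan,Zhang,Tan}. Its weights are nonnegative, and it accepts several working models at once. Under regularity conditions, it is efficient whenever one of them is correct, a property known as multiple robustness or the oracle property \citep{HanWang,ChanYam}. \citet{LY} combined EL with machine learning and data-splitting in their MDEL estimator. They proved efficiency for one model per arm, and conjectured it for several models of which any one is consistent.

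The appeal of multiple robustness is that a doubtful model can be added at no risk. However, the proofs known to us restrict every model in the list. \citet{Bannick} and \citet{Lou} assume a nonsingular covariance matrix of the balanced variables, and the cross-fitted EL theory of \citet{WangWenZou} also assumes third moments. The closest result is that of \citet{MaWuZhang}, who allow a singular limit. Their Assumption 3 still requires every model to approach a nonrandom function with $2+\epsilon$ moments, and the Moore--Penrose inverse of the sample Gram matrix to stay bounded. The latter fails when two distinct learners, such as Lasso and SCAD, are both consistent. The difficulty is that exact balance of two models includes exact balance of their difference, however small. Consistency says nothing about the shape of that difference.

We are therefore led to ask what the superfluous models must satisfy. The answer separates two formulations of EL that are usually treated as interchangeable:
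\begin{itemize}
\item[1.] Calibration of each arm to the pooled mean does need conditions. It can break down with two correct linear models (Proposition \ref{pro:two}). For nonrandom models, a moment of order $4/3$ is sufficient and no lower order is (Theorem \ref{thm:moment}).
\item[2.] Calibration of the arms to each other needs none. Its weights obey a distribution-free finite-sample bound of optimal order in the number of models (Theorem \ref{thm:weights}). Efficiency and Wilks' theorem then hold with arbitrary additional models (Theorems \ref{thm:mr} and \ref{thm:wilks}).
\end{itemize}

Section \ref{sec:review} fixes notation and recalls the MDEL estimator. Section \ref{sec:main} states the results, Section \ref{sec:pract} describes the computation, and Section \ref{sec:concl} discusses their scope. All proofs are in the Appendix.

\section{Notations and Reviews}\label{sec:review}

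\subsection{The Model Setup}

Let $(Y_i,X_i,D_i)$, $i=1,\dots,n$, be independent copies of $(Y,X,D)$, where $\E|Y|<\infty$ and the treatment indicator $D$ is independent of $X$ and of the potential outcomes. The probability $\delta=\Prob(D=1)\in(0,1)$ is fixed. Unless stated otherwise, the rest of the law, including the dimension of $X$, may change with $n$. Write $\I^{(d)}=\{i:D_i=d\}$, $n_d=|\I^{(d)}|$ and $\eta^{(d)}(x)=\E[Y|X=x,D=d]$. The ATE is $\theta=\E[\eta^{(1)}(X)-\eta^{(0)}(X)]$. Define
\[
c_i=\frac{D_i}{\delta}-\frac{1-D_i}{1-\delta},\qquad h=(1-\delta)\eta^{(1)}+\delta\eta^{(0)}.
\]
The efficient score of unit $i$ is
\begin{equation}\label{eq:score}
\varphi_i=c_i\{Y_i-\eta^{(D_i)}(X_i)\}+\eta^{(1)}(X_i)-\eta^{(0)}(X_i)-\theta
=c_i\{Y_i-h(X_i)\}-\theta,
\end{equation}
and $\sigma^2=\E\varphi_1^2$ is the semiparametric efficiency bound. The first expression shows that $\E[c_i\varphi_i|X_i]=0$.

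Let $\I_1,\dots,\I_K$ be a partition of the units, chosen independently of the data and treated as fixed. Let $\mathcal G_k$ be the $\sigma$-field generated by all covariates, by $(Y_j,D_j)_{j\notin\I_k}$, and by any auxiliary randomness independent of the data. By \emph{$r$ working models}, $r\geq1$, we mean any random vectors $g_1,\dots,g_n\in\R^r$ such that
\begin{equation}\label{eq:crossfit}
g_i\text{ is }\mathcal G_k\text{-measurable for }i\in\I_k.
\end{equation}
Usually $g_i$ lists the out-of-fold predictions at $X_i$ of all learners, for both arms. The case $K=1$ covers models fitted on external data. Put $\tg_i=(1,g_i^\top)^\top$. We write $\|\cdot\|$ for the Euclidean norm and $C_\delta$ for constants depending only on $\delta$. In asymptotic statements $K$ is fixed.

\subsection{Calibration to the Pooled Mean}

Let $\widehat\xi=n^{-1}\sum_{i=1}^ng_i$. For each arm, the MDEL weights $\widehat p_i$ solve
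\begin{equation}\label{eq:mdel}
\max\sum_{i\in\I^{(d)}}\log p_i\quad\text{s.t.}\quad p_i>0,\quad\sum_{i\in\I^{(d)}}p_i=1,\quad\sum_{i\in\I^{(d)}}p_ig_i=\widehat\xi,
\end{equation}
and $\tmdel=\sum_i(2D_i-1)\widehat p_iY_i$. When (\ref{eq:mdel}) is feasible, $n_d\widehat p_i=\{1+\lambda_d^\top(g_i-\widehat\xi)\}^{-1}$ for a Lagrange multiplier $\lambda_d$. \citet{LY} stratify the folds by arm and impose in arm $d$ only the models proposed for $\eta^{(d)}$. Neither convention affects the results of Section \ref{subsec:pooled}.

\section{Empirical Likelihood with Arbitrary Working Models}\label{sec:main}

\subsection{Limitations of the Pooled Target}\label{subsec:pooled}

Our first example involves a rare binary covariate, such as a product of several indicators. Let $\delta=1/2$, $X=(U,B)$ and $Y=U+\varepsilon$. Here $U,B,\varepsilon,D$ are independent, $U$ and $\varepsilon$ are uniform on $\{-1,1\}$, and $B$ is Bernoulli with mean $2\nu/n$ for a fixed $\nu>0$. Use $K\geq2$ folds of asymptotically equal size. In each arm, fit two least squares regressions out of fold, one on $(1,U)$ and one on $(1,U,B)$, omitting $B$ if it vanishes on the training set. Both models are correct, and the $L_2$ errors of both fits tend to zero in probability.

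\begin{proposition}\label{pro:two}
In this example,
\[
\liminf_{n\to\infty}\Prob\left(\widehat\xi\notin\operatorname{conv}\{g_i:i\in\I^{(1)}\}\right)
\geq\nu e^{-\nu}\,\Prob\{\operatorname{Poisson}(\nu-\nu/K)\geq3\}>0.
\]
\end{proposition}

For $\nu=2$ and $K=5$, the bound exceeds $0.058$. The fitted functions have positive and finite variances with probability tending to one, which is condition (A1) of \citet{LY}. Hence their Proposition 1, which derives the convex hull property from that condition by treating one coordinate at a time, does not hold for several models. Their later invertibility condition (A3) excludes the example.

Even when the weights exist and the models are nonrandom, an additional model can do harm. The following theorem identifies the moment that prevents this.

\begin{theorem}\label{thm:moment}
Let the law be fixed, with $\sigma^2<\infty$ and $\mathrm{Var}(Y|X,D)$ bounded. Let $g_i=g(X_i)$ for a fixed function $g$ whose components include $\eta^{(0)}$ and $\eta^{(1)}$.
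\begin{itemize}
\item[(a)] If $\E\|g(X)\|^{4/3}<\infty$, then $\tmdel$ exists with probability tending to one, and $\sqrt n(\tmdel-\theta)=n^{-1/2}\sum_i\varphi_i+o_p(1)$.
\item[(b)] For every $0<\alpha<4/3$ there is such a law and such a $g$, with $|Y|=1$ and $\E\|g(X)\|^\alpha<\infty$, such that for some $\kappa>0$,
\[
\limsup_{n\to\infty}\Prob\left(\tmdel\text{ exists and }|\tmdel-\theta|\geq n^{-1/2+\kappa}\right)>0.
\]
\end{itemize}
\end{theorem}

The exponent has a simple explanation. An outlier of size $n^{1/\alpha}$ in one arm moves the target of the other arm by $\Delta=n^{1/\alpha-1}$. EL may respond by giving a single unit a weight of order $\Delta^2$, and $\Delta^2=n^{-1/2}$ at $\alpha=4/3$. \citet{Ghosh} studied this concentration of weight for constraints with a fixed misspecification.

\subsection{The EL Estimator with a Free Target}

In both counterexamples, one arm has to reproduce an exceptional unit of the other. This is avoided if the common target is left free, since the exceptional unit can then be downweighted. Let
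\[
\mathcal Q=\Big\{q\in[0,\infty)^n:\ \sum_{i\in\I^{(1)}}q_i=\sum_{i\in\I^{(0)}}q_i=1,\quad
\sum_{i\in\I^{(1)}}q_ig_i=\sum_{i\in\I^{(0)}}q_ig_i\Big\}.
\]
Let $\Sup$ be the set of units with $q_i>0$ for some $q\in\mathcal Q$, and let $N=|\Sup|$. Define
\begin{equation}\label{eq:free}
\widehat q=\operatorname*{arg\,max}_{q\in\mathcal Q}\sum_{i\in\Sup}\log q_i,\qquad
\tfree=\sum_{i=1}^n(2D_i-1)\widehat q_iY_i .
\end{equation}
If $\mathcal Q$ is nonempty, it is compact and convex and contains a vector that is positive on $\Sup$, so $\widehat q$ exists and is unique. Otherwise we set $\widehat q=0$.

The construction itself is familiar. When $N=n$, it is two-sample EL with a common unknown covariate mean; see \citet{Huang}, \citet{WuYan} and \citet{Lou} for formulations of this kind, and \citet{Zhang} for a closely related one. The restriction to $\Sup$ follows the treatment of boundary maximum likelihood estimates by \citet{Geyer}; see also \citet{Grendar}. Our contribution is the theory below.

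Rescale the weights as $w_i=N\widehat q_i/|c_i|$, so that $\sum_iw_i=N$ and equal weighting corresponds to $w_i\approx1$.

\begin{theorem}\label{thm:weights}
For all $n,K,r$, all working models satisfying (\ref{eq:crossfit}), and all $x>0$, with probability at least $1-e^{-x}$,
\[
\Delta_n:=\sum_{i=1}^n\frac{(w_i-1)^2}{1+w_i}\leq C_\delta K(r+x).
\]
\end{theorem}

A zero weight contributes $1$ to $\Delta_n$, and $(w-1)^2/(1+w)\geq w-3$. Therefore
\begin{equation}\label{eq:conseq}
n-N\leq\Delta_n,\qquad\|w\|_\infty\leq\Delta_n+3,\qquad\sum_i(w_i-1)^2\leq\Delta_n(\Delta_n+4).
\end{equation}
In particular, for fixed $K$ and $r$, the probability that $\mathcal Q$ is empty is exponentially small in $n$. The dependence on $r$ and $x$ is optimal. If the models are the indicators of $r$ individual units, these units get weight zero. If a model is the indicator of a set of $m$ units, then with probability $\delta^m$ they are all treated, and all get weight zero.

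For least squares calibration, whose weights can be negative, an analogous bound follows directly from the projection formula. The usual EL argument reduces to that case by showing that the multiplier has a uniformly small effect on all units, which is false here. We instead prove the expansion
\[
w_i=1-c_if_i+\gamma_i,\qquad\gamma_i\geq f_i^2/4,\qquad\sum_i\gamma_i=O_p(r),
\]
where $f_i$ is a bounded transform of a linear function of $\tg_i$, or a limit of such transforms. Lemma \ref{lem:offset} controls these vectors for every design. The expansion yields the following comparison with the efficient score.

\begin{proposition}\label{pro:oracle}
Let $r=o(n)$ and $M_n=\E\max_i|\varphi_i|$. For any $b\in\R^{r+1}$, possibly depending on all the data, put $e_i=h(X_i)-b^\top\tg_i$. Then
\[
\Big|\sqrt n(\tfree-\theta)-\frac1{\sqrt n}\sum_{i=1}^n\varphi_i\Big|
\leq O_p(1)\,\frac{\sqrt r\,\|e\|+r\|e\|_\infty+rM_n}{\sqrt n}.
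\]
\end{proposition}

To obtain efficiency, we use two conditions.
\begin{itemize}
\item[(\textbf{C1})] $\varphi_1^2$ is uniformly integrable in $n$, and $\liminf_n\sigma^2>0$.
\item[(\textbf{C2})] $\min_b n^{-1}\sum_i\{h(X_i)-b^\top\tg_i\}^2\to0$ in probability.
\end{itemize}
For a fixed law, (\textbf{C1}) says only that the efficiency bound is positive and finite. By the conditional Markov inequality, (\textbf{C2}) holds if, for each arm, one cross-fitted learner has $L_2$ error tending to zero in probability. This is the risk consistency assumed by \citet{LY}. Both conditions remain true when further models are added.

\begin{theorem}\label{thm:mr}
Let $r$ be fixed and let (\textbf{C1}) hold.
\begin{itemize}
\item[(a)] If $\sup_n\E Y^2<\infty$, then $\tfree-\theta=O_p(n^{-1/2})$ for arbitrary working models.
\item[(b)] Under (\textbf{C2}), $\sqrt n(\tfree-\theta)=n^{-1/2}\sum_i\varphi_i+o_p(1)$. Hence $\sqrt n(\tfree-\theta)/\sigma$ converges in distribution to $\mathcal N(0,1)$.
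\end{itemize}
\end{theorem}

Part (b) covers both counterexamples of Section \ref{subsec:pooled}. Since it holds for every sequence of additional models, it holds uniformly over them. Proposition \ref{pro:oracle} also lets their number grow. If the outcome is bounded and each arm has a bounded learner with squared $L_2$ error $o_p(1/r)$, the expansion in (b) persists for $r=o(\sqrt n)$.

\subsection{The Likelihood Ratio for Valid Inference}

A sandwich variance estimator would involve the inverse of a Gram matrix about which we have assumed nothing. We use the likelihood ratio instead. Define
\[
\ell(\vartheta)=2\inf\Big\{\sum_{i\in\Sup}\log\frac{\widehat q_i}{q_i}:\ q\in\mathcal Q,\ \sum_{i=1}^n(2D_i-1)q_iY_i=\vartheta\Big\},
\]
with $\inf\emptyset=\infty$. If $N<n$, the ordinary EL ratio is $0/0$, whereas $\ell$ is still informative.

\begin{theorem}\label{thm:wilks}
Let $r$ be fixed and let (\textbf{C1})--(\textbf{C2}) hold. For every, possibly random, sequence $\vartheta_n=\theta+O_p(n^{-1/2})$,
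\[
\ell(\vartheta_n)=n(\tfree-\vartheta_n)^2/\sigma^2+o_p(1).
\]
In particular, $\ell(\theta)$ converges in distribution to $\chi_1^2$.
\end{theorem}

\begin{corollary}\label{cor:ci}
Under the same conditions, let $z$ be the $1-\alpha/2$ quantile of $\mathcal N(0,1)$. Then $\{\vartheta:\ell(\vartheta)\leq z^2\}$ is an interval whose coverage tends to $1-\alpha$ and whose endpoints are $\tfree\pm z\sigma/\sqrt n+o_p(n^{-1/2})$.
\end{corollary}

\section{Practical Implementations}\label{sec:pract}

Neither $\tfree$ nor $\ell$ uses $\delta$ or a tuning parameter. The set $\Sup$ is found from one linear program:
\[
\max_{u,v}\sum_iu_i\quad\text{s.t.}\quad0\leq u_i\leq1,\quad u_i\leq v_i,\quad\sum_iv_i(2D_i-1)\tg_i=0.
\]
Because $v$ can be rescaled freely, the optimal $u$ is the indicator of $\Sup$. One then maximizes the concave function $\sum_{i\in\Sup}\log\{1+(2D_i-1)\lambda^\top\tg_i\}$ over $\lambda$ in the span of $\{\tg_i:i\in\Sup\}$. On $\Sup$, the weights are $\widehat q_i=(2/N)\{1+(2D_i-1)\lambda^\top\tg_i\}^{-1}$.

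\section{Conclusions and Further Discussions}\label{sec:concl}

In this paper, we have shown that the choice of calibration target decides whether multiple robustness holds as it is usually described. With the pooled target, a superfluous model can destroy existence or root-$n$ consistency. With a free target, one consistent model per arm secures efficiency and valid intervals, whatever the other cross-fitted models are.

The constant in Theorem \ref{thm:weights} is large, and we have made no numerical comparison of the two estimators. When (\textbf{C2}) fails, we prove root-$n$ consistency, but neither normality nor an improvement on the difference in means. Two extensions remain open: (i) the free-target theory for stratified folds and covariate-adaptive randomization; (ii) observational studies, where the propensity score is itself one of several working models.

\section*{Appendix: Lemmas and Proofs}

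Throughout, $T(t)=t/(1+|t|/2)$. This function is odd and increasing, both $T$ and $T'$ are $1$-Lipschitz, and
\[
\tfrac23\min(|t|,1)\leq|T(t)|\leq\min(|t|,2),\qquad|T(t)-t|\leq t^2/2.
\]
Let $\mathcal F$ be the closure in $\R^n$ of $\{(T(\lambda^\top\tg_i))_{i\leq n}:\lambda\in\R^{r+1}\}$. Define $\mathcal F_k$ in the same way from the units in $\I_k$. The set $\mathcal F_k$ is symmetric, is determined by $\mathcal G_k$, and contains the restriction to $\I_k$ of every element of $\mathcal F$.

\subsection*{Lemmas}

The first lemma bounds an offset process in the sense of \citet{LRS}. Covering number bounds for truncated linear functions, as used by \citet{MVZ}, would lose a logarithm of $n$, which (\textbf{C1})--(\textbf{C2}) cannot absorb. We avoid it by combining PAC-Bayesian smoothing \citep{Catoni,Oliveira} with the estimation of leverage scores from a uniform subsample \citep{Cohen}.

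\begin{lemma}\label{lem:offset}
Let $a_1,\dots,a_n\in\R^m$ be arbitrary, and let $\zeta_1,\dots,\zeta_n$ be independent with mean zero and $|\zeta_i|\leq1$. Fix $0<s\leq1/2$ and $x>0$. With probability at least $1-e^{-x}$, every $f$ in the closure of $\{(T(\lambda^\top a_i))_{i\leq n}:\lambda\in\R^m\}$ satisfies
\[
\zeta^\top f\leq17s\|f\|^2+15m/s^3+x/s.
\]
\end{lemma}

\begin{proof}
It suffices to treat $\|\lambda\|\leq\Lambda$ for a fixed $\Lambda$. Indeed, the corresponding events decrease as $\Lambda\to\infty$, and the inequality passes to the closure. Put $\epsilon=s^2$. For $P\subset\{1,\dots,n\}$, define
\[
G_P=\Lambda^{-2}I+\sum_{i\in P}a_ia_i^\top,\qquad\tau_i(P)=a_i^\top G_P^{-1}a_i,\qquad H(P)=\{i:\tau_i(P)>\epsilon\}.
\]

\emph{Step 1: rounding.} Let $y(\lambda,P)$ be the vector $(T(\lambda^\top a_i))_{i\in H(P)}$ with each entry rounded toward zero to a multiple of $\epsilon$. Let $\mathcal Y(P)$ be the set of these vectors as $\lambda$ varies. The vector $y(\lambda,P)$ is determined by which of the inequalities $\pm\lambda^\top a_i\geq T^{-1}(j\epsilon)$ hold, for $i\in H(P)$ and $1\leq j<2/\epsilon$. There are $J\leq4|H(P)|/\epsilon$ such inequalities. The sets $\{(a,u):\lambda^\top a\geq u\}$ have VC dimension at most $m+1$, so Sauer's lemma gives
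\[
|\mathcal Y(P)|\leq\sum_{j\leq m+1}\binom Jj\leq\epsilon^{-2(m+1)}(1+\epsilon^2)^J.
\]
Hence
\begin{equation}\label{eq:count}
\log|\mathcal Y(P)|\leq4m/\epsilon+4\epsilon|H(P)|.
\end{equation}

\emph{Step 2: the prior.} Define a law $\pi$ of $(P,\mu,y)$ as follows. Each index enters $P$ independently with probability $\epsilon$. Given $P$, draw independently $\mu\sim\mathcal N(0,G_P^{-1})$ and $y$ uniformly from $\mathcal Y(P)$. Set $F_i=y_i$ for $i\in H(P)$, and $F_i=T(\mu^\top a_i)$ otherwise. By Hoeffding's lemma,
\[
Z=\log\E_\pi\exp\{s\zeta^\top F-s^2\|F\|^2/2\}
\]
satisfies $\E e^Z\leq1$. Thus $Z\leq x$ with probability at least $1-e^{-x}$. On this event, the Donsker--Varadhan inequality gives, for all laws $\rho$ simultaneously,
\begin{equation}\label{eq:dv}
\zeta^\top\E_\rho F\leq\frac s2\E_\rho\|F\|^2+\frac{\mathrm{KL}(\rho,\pi)+x}{s}.
\end{equation}

\emph{Step 3: the posterior.} Fix $\|\lambda\|\leq\Lambda$. Write $t_i=\lambda^\top a_i$, $f_i=T(t_i)$, $L=\{i:|t_i|>1\}$ and
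\[
Q=|L|+\sum_{i\notin L}t_i^2\leq\tfrac94\|f\|^2 .
\]
Under $\rho$, each index outside $L$ enters $P$ independently with probability $\epsilon$, and no index in $L$ does. Given $P$, let $\mu\sim\mathcal N(\lambda,G_P^{-1})$ and $y=y(\lambda,P)$.

For $i\notin P$ we have $\tau_i(P\cup\{i\})=\tau_i(P)/\{1+\tau_i(P)\}$. Consequently, $\min\{\tau_i(P),1\}\leq2\tau_i(P\cup\{i\})$ for all $i$. For $i\notin L$, independence gives $\E_\rho\tau_i(P\cup\{i\})=\epsilon^{-1}\E_\rho[\tau_i(P)1\{i\in P\}]$. Since $\sum_{i\in P}\tau_i(P)\leq m$, it follows that
\[
A:=\E_\rho\sum_i\min\{\tau_i(P),\epsilon\}\leq\epsilon|L|+2m/\epsilon\leq\epsilon Q+2m/\epsilon .
\]
Note that $\epsilon\E_\rho|H(P)|\leq A$. By the chain rule and (\ref{eq:count}),
\begin{align*}
\mathrm{KL}(\rho,\pi)&=|L|\log\frac1{1-\epsilon}+\frac12\E_\rho[\lambda^\top G_P\lambda]+\E_\rho\log|\mathcal Y(P)|\\
&\leq2\epsilon Q+\tfrac12+4m/\epsilon+4A\leq6\epsilon Q+13m/\epsilon .
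\end{align*}

\emph{Step 4: approximation.} Condition on $P$. If $i\in H(P)$, then $|F_i-f_i|\leq\epsilon$. Otherwise $\mu^\top a_i\sim\mathcal N(t_i,\tau_i(P))$, and the Lipschitz properties of $T'$ and $T$ give
\[
|\E_\rho[F_i|P]-f_i|\leq\tau_i(P)/2,\qquad\E_\rho[(F_i-f_i)^2|P]\leq\tau_i(P).
\]
Therefore $\sum_i|\E_\rho F_i-f_i|\leq A$ and $\E_\rho\|F\|^2\leq2\|f\|^2+2A$. Substituting into (\ref{eq:dv}),
\[
\zeta^\top f\leq s\|f\|^2+(1+s)A+6sQ+13m/s^3+x/s\leq s\|f\|^2+7sQ+15m/s^3+x/s.
\]
The bound on $Q$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:exp}
For every realization of the data there is $f\in\mathcal F$ such that $\gamma_i=w_i-1+c_if_i$ satisfies
\begin{equation}\label{eq:gap}
\gamma_i\geq\max\Big\{\frac{f_i^2}{4},\frac{(w_i-1)^2}{1+w_i}\Big\},\qquad i=1,\dots,n.
\end{equation}
\end{lemma}

\begin{proof}
First let $|c|\geq1$, $x=ct>-1$, $w=1/(1+x)$ and $\gamma=w-1+cT(t)$. Then $(w-1)^2/(1+w)=x^2/\{(1+x)(2+x)\}$. If $x<0$, then $cT(t)\geq x$, so $\gamma\geq x^2/(1+x)$. This is at least $T(t)^2$ and at least $(w-1)^2/(1+w)$. If $x\geq0$, then $|t|\leq x$ and
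\[
\gamma=cT(t)\,\frac{x-|t|/2}{1+x}\geq cT(t)\,\frac{x}{2(1+x)}.
\]
Using $cT(t)\geq2x/(2+x)$ gives $\gamma\geq(w-1)^2/(1+w)$. Using $cT(t)\geq|T(t)|$ and $x/\{2(1+x)\}\geq|T(t)|/4$ gives $\gamma\geq T(t)^2/4$.

Now put $z_i=c_i\tg_i$. If $N>0$, the map $v_i=Nq_i/|c_i|$ identifies $\mathcal Q$ with $\{v\geq0:\sum_iv_iz_i=0,\ \sum_iv_i=N\}$. The Lagrange conditions give $1/w_i=\lambda_0+\lambda^\top z_i$ on $\Sup$. Multiplying by $w_i$ and summing shows that $\lambda_0=1$. Thus
\begin{equation}\label{eq:kkt}
w_i=(1+\lambda^\top z_i)^{-1}\ \ (i\in\Sup),\qquad w_i=0\ \ (i\notin\Sup),\qquad\sum_iw_iz_i=0.
\end{equation}
This also holds, with $\lambda=0$, if $N=0$.

The theorem of \citet{Tucker} states that for any vectors $z_i$ there are $v\geq0$ and $\mu$ with $\sum_iv_iz_i=0$, $\mu^\top z_i\geq0$ and $v_i+\mu^\top z_i>0$ for all $i$. Such a $v$ vanishes outside $\Sup$, so $\mu^\top z_i>0$ there. On $\Sup$ we have $\mu^\top z_i=0$, because $\sum_iw_i\mu^\top z_i=0$. Put $t_i(u)=(\lambda+u\mu)^\top\tg_i$. For large $u$, all $c_it_i(u)$ exceed $-1$. As $u\to\infty$, we have $\{1+c_it_i(u)\}^{-1}\to w_i$, and $T(t_i(u))$ tends to a limit $f_i$. The inequalities of the first paragraph pass to the limit.
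\end{proof}

\begin{lemma}\label{lem:mult}
Let $\Omega(L)=\sup\{|\sum_ic_i\varphi_if_i|:f\in\mathcal F,\ \|f\|^2\leq L\}$. For every constant $L>0$, we have $\E\,\Omega(L)\leq C_\delta K(L+r)M_n$.
\end{lemma}

\begin{proof}
Bound $\Omega(L)$ by the sum over $k$ of the corresponding suprema over $\mathcal F_k$. Given $\mathcal G_k$, the variables $c_i\varphi_i$, $i\in\I_k$, are independent with mean zero. By symmetrization, inserting independent random signs $\varepsilon_i$ costs at most a factor $2$ in expectation. Now condition on all the data, and apply Lemma \ref{lem:offset} with $s=1/2$ to $\zeta_i=\varepsilon_ic_i\varphi_i/\max_{j\in\I_k}|c_j\varphi_j|$, where $0/0=0$. Integrating the tail and using the symmetry of $\mathcal F_k$ bounds the conditional expectation by an absolute constant times $(L+r)\max_j|c_j\varphi_j|$. Take expectations and sum over $k$.
\end{proof}

\subsection*{Proofs}

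\noindent\textbf{Proof of Proposition \ref{pro:two}}
\begin{proof}
Consider the event that exactly one treated unit $i^*$ has $B=1$, and that $J\geq3$ control units outside its fold $k^*$ have $B=1$. By the Poisson limit theorem, its probability tends to the stated bound. Work on this event.

Let $\Delta_k$ be the second fit minus the first, for the treated arm and fold $k$. Then $\Delta_{k^*}=0$. For $k\neq k^*$, let $N_k$ be the number of treated training units with $U=U_{i^*}$. Let $e_k$ be $Y_{i^*}$ minus the mean outcome of the other $N_k-1$ such units. The first fit consists of the two cell means defined by $U$. The second consists of the cell means without $i^*$, plus $e_kB$. Hence
\[
\Delta_k(U,B)=e_k\{B-1(U=U_{i^*})/N_k\},\qquad k\neq k^*.
\]
We have $e_k=\varepsilon_{i^*}+o_p(1)$ and $N_k/n\to(K-1)/(4K)$ in probability. Fold $k$ contains $n/(2K)+o_p(n)$ units with $U=U_{i^*}$. Write $k(i)$ for the fold of unit $i$. Outside an event of vanishing probability, every treated unit therefore has $\varepsilon_{i^*}\Delta_{k(i)}(X_i)\leq0$, whereas
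\[
\sum_{i=1}^n\varepsilon_{i^*}\Delta_{k(i)}(X_i)=J-2+o_p(1)>0.
\]
So a linear functional separates $\widehat\xi$ from all treated $g_i$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:moment}}
\begin{proof}
(a) Centering $g$ and deleting affinely redundant components leaves the constraints unchanged almost surely. If no component remains, the weights are uniform and the claim is immediate. Otherwise choose $L$ such that $\E[g(X)u(X)^\top]$ is positive definite, where $u=g1(\|g\|\leq L)$.

Fix an arm $d$, and let sums and bars refer to it. The Marcinkiewicz--Zygmund law gives $\widehat\xi-\bar g=o_p(n^{-1/4})$. The matrix $\widehat C=n_d^{-1}\sum g_i\{u(X_i)-\bar u\}^\top$ converges to $\E[g(X)u(X)^\top]$. Therefore
\[
v_i=1+\{u(X_i)-\bar u\}^\top\widehat C^{-1}(\widehat\xi-\bar g)
\]
satisfies $\max_i|v_i-1|=o_p(n^{-1/4})$, and $v_i/n_d$ is feasible for (\ref{eq:mdel}) with probability tending to one.

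Put $\omega_i=n_d\widehat p_i$. The form of the EL weights and the feasibility of $v$ give $\sum v_i/\omega_i=\sum v_i=\sum\omega_i=n_d$. Expanding the squares, we obtain
\[
H:=\sum\frac{(\omega_i-\sqrt{v_i})^2}{\omega_i}=\sum(1-\sqrt{v_i})^2=o_p(\sqrt n).
\]
Each term on the left is at most $H$, so $\omega_i\leq H+2\sqrt{v_i}$. It follows that
\[
\sum(\omega_i-1)^2\leq2H\max_i\omega_i+2H=o_p(n).
\]
The weights depend only on covariates and treatments. The conditional Chebyshev inequality thus gives $\sum(\omega_i-1)\{Y_i-\eta^{(d)}(X_i)\}=o_p(\sqrt n)$. Since $\eta^{(d)}$ is calibrated,
\[
\sum_{i\in\I^{(d)}}\widehat p_iY_i=\frac1n\sum_{i=1}^n\eta^{(d)}(X_i)+\frac1{n_d}\sum_{i\in\I^{(d)}}\{Y_i-\eta^{(d)}(X_i)\}+o_p(n^{-1/2}).
\]
Subtract the two arms and use $n_1/n\to\delta$.

(b) We may assume $\alpha\geq1$. Choose $3/4<\beta<1/\alpha$, and let $m_1=10$ and $m_{j+1}=\lceil e^{m_j}\rceil$. For each $j$, let $X$ take each of the values $m_j^{1/4}$ and $m_j^\beta$ with probability $1/m_j$. Let $X=0$ otherwise. Then $\E X^\alpha\leq2\sum_jm_j^{\alpha\beta-1}<\infty$. Let $Y$ be uniform on $\{-1,1\}$ and independent of $(X,D)$, so that $\eta^{(0)}=\eta^{(1)}=0$ and $\theta=0$. The additional model, in both arms, is $X$.

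Take $n=m_j$. Let $E$ be the event that one control unit has $X=n^\beta$, one treated unit $i^*$ has $X=n^{1/4}$, and all other units have $X\leq\log n$. Then $\Prob(E)\to\delta(1-\delta)e^{-2}$. Condition on $E$. The other covariates are independent and identically distributed on $[0,\log n]$, with bounded mean, and are independent of the treatments. With $G_i=X_i-\widehat\xi$, it follows that
\[
\frac1{n_1}\sum_{i\in\I^{(1)}\setminus\{i^*\}}G_i=-n^{\beta-1}\{1+o_p(1)\}.
\]
With probability tending to one, $0<\widehat\xi\leq\log n$ and each arm has values on both sides of $\widehat\xi$, so $\tmdel$ exists. The multiplier $\lambda$ of the treated arm satisfies $1+\lambda G_{i^*}>0$, whence $\lambda>-2n^{-1/4}$. The ratio $G/(1+\lambda G)$ is nonincreasing in $\lambda$. For large $n$ and treated $i\neq i^*$, this gives $G_i/(1+\lambda G_i)\leq G_i+4n^{-1/4}\log^2n$. Because $\beta-1>-1/4$, the calibration constraint yields
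\[
n^{1/4}\widehat p_{i^*}\geq\widehat p_{i^*}G_{i^*}
=-\frac1{n_1}\sum_{i\in\I^{(1)}\setminus\{i^*\}}\frac{G_i}{1+\lambda G_i}\geq n^{\beta-1}\{1+o_p(1)\}.
\]
Given everything except $Y_{i^*}$, at least one of its two equally likely values gives $|\tmdel|\geq\widehat p_{i^*}$. The claim follows for any $0<\kappa<\beta-3/4$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:weights}}
\begin{proof}
Let $\Gamma_k=\sup_{f\in\mathcal F_k}\sum_{i\in\I_k}(c_if_i-f_i^2/8)$ and $\delta_*=\min(\delta,1-\delta)$. Conditionally on $\mathcal G_k$, apply Lemma \ref{lem:offset} with $\zeta_i=\delta_*c_i$ and $s=\delta_*/136$. For a constant $C$ depending only on $\delta$, we get $\Prob\{\Gamma_k>C(r+x)\}\leq e^{-x}$ for all $x>0$. Hence $\E\exp\{\Gamma_k/(2C)\}\leq2e^{r/2}$. By convexity, the same bound holds for $K^{-1}\sum_k\Gamma_k$, whatever the dependence between folds.

Take $f$ and $\gamma$ from Lemma \ref{lem:exp}. Since $\sum_iw_i=N\leq n$,
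\[
\sum_i\gamma_i\leq\sum_ic_if_i\leq\frac18\|f\|^2+\sum_k\Gamma_k\leq\frac12\sum_i\gamma_i+\sum_k\Gamma_k .
\]
Markov's inequality now shows that, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:gamma}
\sum_i\gamma_i\leq2\sum_k\Gamma_k\leq4CK(r/2+\log2+x).
\end{equation}
By (\ref{eq:gap}), $\Delta_n\leq\sum_i\gamma_i$.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{pro:oracle}}
\begin{proof}
By (\ref{eq:conseq}), (\ref{eq:gap}) and (\ref{eq:gamma}), each of $n-N$, $\|f\|^2$ and $\sum_i\gamma_i$ is $O_p(r)$. From (\ref{eq:score}) and (\ref{eq:kkt}),
\[
N(\tfree-\theta)=\sum_iw_i(c_iY_i-\theta)=\sum_i(1-c_if_i+\gamma_i)(\varphi_i+c_ie_i).
\]
Lemma \ref{lem:mult} and the monotonicity of $\Omega$ give $\sum_ic_if_i\varphi_i=O_p(rM_n)$. Moreover,
\[
\Big|\sum_i\gamma_i(\varphi_i+c_ie_i)\Big|\leq O_p(r)(M_n+\|e\|_\infty),\qquad
\Big|\sum_ic_i^2f_ie_i\Big|\leq O_p(\sqrt r)\|e\|.
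\]
It remains to bound $\sum_ic_ie_i$. Let $\Pi_k$ be the orthogonal projection in $\R^{\I_k}$ onto the span of $(h(X_i))_{i\in\I_k}$ and the columns of $(\tg_i^\top)_{i\in\I_k}$. It is $\mathcal G_k$-measurable, so $\E\|\Pi_k(c_i)_{i\in\I_k}\|^2\leq(r+2)/\{\delta(1-\delta)\}$. For every $b$, the restriction of $e$ to $\I_k$ lies in its range. The Cauchy--Schwarz inequality gives $|\sum_ic_ie_i|\leq O_p(\sqrt r)\|e\|$.

Finally, $n/N=1+O_p(r/n)$ and $\sum_i\varphi_i=O_p(nM_n)$. Multiplying the first display by $\sqrt n/N$ proves the claim.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:mr}}
\begin{proof}
For every $L$, we have $M_n^2\leq L^2+n\E[\varphi_1^21(|\varphi_1|>L)]$. So (\textbf{C1}) gives $M_n=o(\sqrt n)$. As $r$ is fixed and $\|e\|_\infty\leq\|e\|$, the remainder in Proposition \ref{pro:oracle} is $o_p(1)+O_p(1)\|e\|/\sqrt n$. For (a), take $b=0$ and use $\sup_n\E h(X)^2<\infty$. For (b), take the minimizer in (\textbf{C2}). Condition (\textbf{C1}) also implies the Lindeberg condition for the $\varphi_i$.
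\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:wilks}}
\begin{proof}
Work on the event $N>0$, whose probability tends to one. Let $e$ be the residual vector in (\textbf{C2}), and put
\[
a_i=w_i(\varphi_i+c_ie_i+\theta-\vartheta_n),\qquad A=\sum_ia_i=N(\tfree-\vartheta_n)=O_p(\sqrt n).
\]
Let $\mathcal V=\{(w_ic_i\mu^\top\tg_i)_{i\leq n}:\mu\in\R^{r+1}\}$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$, and let $a^\perp=a-\Pi a$. These vectors all vanish outside $\Sup$.

\emph{Step 1: reparametrization.} In the scale used in Lemma \ref{lem:exp},
\[
\ell(\vartheta_n)=2\inf\sum_{i\in\Sup}\{\log(w_i/v_i)+v_i-w_i\}.
\]
The infimum is over $v$ that are positive on $\Sup$ and zero elsewhere, with $\sum_iv_iz_i=0$ and $\sum_iv_i(c_iY_i-\vartheta_n)=0$. No normalization is needed, since these constraints are homogeneous and the best multiple of any $v$ has sum $N$.

Write $v_i=w_i(1+s_i)$, with $s_i=0$ outside $\Sup$. The constraints become $s\perp\mathcal V$ and $a^\top s=-A$. By (\ref{eq:kkt}), $\sum_i(1-w_i)s_i=\lambda^\top\sum_is_iw_iz_i=0$. Therefore
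\begin{equation}\label{eq:ell}
\ell(\vartheta_n)=2\inf\Big\{\sum_{i\in\Sup}\{s_i-\log(1+s_i)\}:\ s_i>-1,\ s\perp\mathcal V,\ a^\top s=-A\Big\}.
\end{equation}

\emph{Step 2: $\|\Pi\varphi\|=o_p(\sqrt n)$.} For all $w\geq0$, $t\in\R$ and $1\leq|c|\leq1/\delta_*$,
\begin{equation}\label{eq:elem}
T(t)^2+|wct-cT(t)|\leq C_\delta\{(w-1)^2+(wct)^2\}.
\end{equation}
For $w\leq1/2$, this follows from $|T|\leq2$, $|wct|\leq1+(wct)^2$ and $1\leq4(w-1)^2$. For $w>1/2$, it follows from $|t|\leq2|wct|$ and $|wt-T(t)|\leq|w-1||t|+t^2/2$.

Let $(w_ic_it_i)_{i\leq n}$, with $t_i=\mu^\top\tg_i$, be a unit vector of $\mathcal V$. Put $L=C_\delta\{1+\sum_i(w_i-1)^2\}$, which is $O_p(1)$ by (\ref{eq:conseq}) and Theorem \ref{thm:weights}. Summing (\ref{eq:elem}) gives $\sum_iT(t_i)^2\leq L$ and $\sum_i|w_ic_it_i-c_iT(t_i)|\leq L$. Taking the supremum over these unit vectors and using Lemma \ref{lem:mult},
\[
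\|\Pi\varphi\|\leq\Omega(L)+L\|\varphi\|_\infty=O_p(M_n)=o_p(\sqrt n).
\]

\emph{Step 3: quadratic approximation.} By (\ref{eq:conseq}) and (\textbf{C2}),
\[
\|a-\varphi\|\leq\|w-1\|\,\|\varphi\|_\infty+\|w\|_\infty\big(\|e\|/\delta_*+\sqrt n|\theta-\vartheta_n|\big)=o_p(\sqrt n).
\]
With Step 2, this gives $\|a^\perp-\varphi\|=o_p(\sqrt n)$. Under (\textbf{C1}), it follows that $\|a^\perp\|^2=n\sigma^2\{1+o_p(1)\}$ and $\|a^\perp\|_\infty=o_p(\sqrt n)$. Hence $s^\circ=-Aa^\perp/\|a^\perp\|^2$ satisfies
\[
\|s^\circ\|_\infty=o_p(1),\qquad\|s^\circ\|^2=n(\tfree-\vartheta_n)^2/\sigma^2+o_p(1)=O_p(1).
\]
With probability tending to one, $s^\circ$ is admissible in (\ref{eq:ell}). Thus $\ell(\vartheta_n)\leq\|s^\circ\|^2+o_p(1)$.

Conversely, every admissible $s$ has $s^\top s^\circ=\|s^\circ\|^2$. Apply Fenchel's inequality
\[
s-\log(1+s)\geq ys+y+\log(1-y),\qquad s>-1,\ y<1,
\]
to each coordinate, with $y=s_i^\circ$. This gives
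\[
\ell(\vartheta_n)\geq2\|s^\circ\|^2+2\sum_i\{s_i^\circ+\log(1-s_i^\circ)\}=\|s^\circ\|^2+o_p(1).
\]
The expansion follows, and Theorem \ref{thm:mr}(b) gives the $\chi_1^2$ limit.
\end{proof}

\noindent\textbf{Proof of Corollary \ref{cor:ci}}
\begin{proof}
The function $\ell$ is the value of a convex minimization problem whose constraints are affine in $(q,\vartheta)$. It is therefore convex, and it vanishes at $\tfree$ when $N>0$. Coverage follows from the limit of $\ell(\theta)$. To locate the endpoints, apply Theorem \ref{thm:wilks} at the four points $\tfree\pm(z\pm\epsilon)\sigma/\sqrt n$, for each $0<\epsilon<z$.
\end{proof}

\end{document}
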